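# Sparse topic modeling: the minimax rate and the exact minimax constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the topic-word matrix in the pLSI model from $n$ documents of $N$ words, when each topic is $\ell_q$-sparse at level $s$, as Zipf's law suggests. With $m=nN$, Tran, Liu and Donnat proved an $\ell_1$ bound of order $m^{-1/4}+sm^{-(1-q)/2}$, up to logarithms, and asked for the minimax rate. We determine this rate, logarithms included, for every $q\in(0,1)$. Under their assumptions the first term is sharp but the second is not: for $q>1/2$ it improves to $sm^{-(1-q)}$. Our main result goes beyond rates. When the latter term dominates and $N\to\infty$, we find the exact asymptotic minimax risk, and we attain it with an empirical Bayes procedure that is told neither the document weights nor the sparsity parameters. For single-topic documents the constant is explicit, Zipf's law is least favorable, and the optimal rule is a form of absolute discounting. None of our upper bounds requires anchor words.

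**Keywords:** topic models, $\ell_q$-sparsity, exact minimax risk, empirical Bayes, determinant maximization

## 1 Introduction

Topic models summarize a large table of counts by a few probability distributions. They are applied to text and also to genomic and microbiome data. In many of these applications, most distinct words are observed only a handful of times. This paper determines how accurately the topics can then be estimated.

### 1.1 The statistical model

We work in the probabilistic Latent Semantic Indexing (pLSI) model of Hofmann (1999). There are $n$ documents, each with $N\ge2$ words from a vocabulary of size $p$. All $m:=nN$ words are independent, and those of document $i$ have law $Aw_i$. The columns of $A\in\mathbb R^{p\times K}$ and $W=[w_1,\dots,w_n]\in\mathbb R^{K\times n}$ are probability vectors. The number of topics $K\ge2$ is fixed and known.

We observe the matrix $D$ of within-document word frequencies, whose mean is $D_0=AW$. Listing the words of each document in random order recovers the independent draws. The loss is
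$$\mathcal L(\hat A,A):=\min_\Pi\|\hat A\Pi-A\|_1,$$
where $\Pi$ ranges over permutation matrices and the norm is entrywise. Estimators may be randomized, and their columns need not sum to one.

Let $A_{(1)k}\ge A_{(2)k}\ge\cdots$ be the ordered entries of column $k$. For $q\in(0,1)$, the matrix $A$ is *column-wise $\ell_q$-sparse* if
$$\max_{k}\max_{j}\ jA_{(j)k}^q\le s. \tag{1}$$
Equivalently, for each $t>0$, a column has at most $st^{-q}$ entries of size $t$ or more. Zipf's law corresponds to $q$ near 1.

### 1.2 Related works and unaddressed issues

#### 1.2.1 The thresholding approach of Tran, Liu and Donnat

Tran et al. (2026) introduced (1) to topic modeling; we quote the arXiv version of their paper. Let $p_n:=p\vee n$. They assume that $\sigma_K(A)$, $\sigma_K(n^{-1}WW^T)$ and all entries of $A^TA$ are bounded below. They also assume that each topic has an *anchor word*, a word used by no other topic, whose expected corpus frequency exceeds $16\sqrt{\log p_n/m}$. Their main theorem states that Thresholded Topic-SCORE satisfies, with probability $1-o(p_n^{-1})$,
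$$\mathcal L(\hat A,A)\le C\left[\Big(\frac{\log p_n}{m}\Big)^{1/4}+s\Big(\frac{\log p_n}{m}\Big)^{\frac{1-q}{2}}\right]. \tag{2}$$
Liu and Donnat (2025) extend the approach to tensors. Three issues remain.

1. **Optimality.** The minimax rate under (1) is posed as an open problem in the conclusion of Tran et al.
2. **Rare words.** Thresholding discards words that occur up to about $\sqrt{m\log p_n}$ times, although such words are informative about their own rows of $A$.
3. **Conditioning.** Since $\|A_{*k}\|_\infty\ge\sigma_K(A)^2$, their assumptions force every topic to contain a word of constant probability.

#### 1.2.2 Dense and exactly sparse topics

Ke and Wang (2024a,b) obtain the rate $\sqrt{p/m}$, up to logarithms, when every word has frequency at least of order $1/p$. Bing et al. (2020) replace $p$ by the number of nonzero entries of $A$, given sufficiently frequent anchor words. These bounds are uninformative when more than $m$ words have positive probability. Jain and Orlitsky (2020) and Tang et al. (2026) estimate low-rank probability matrices and tensors, rather than their factors.

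#### 1.2.3 Identifiability without anchor words

Determinant criteria identify a factor that is *sufficiently scattered* (Huang et al., 2016; Fu et al., 2018). Our oracle procedure is the criterion of Fu et al. For a differently normalized criterion, Barbarino et al. (2025) prove that noise of size $\varepsilon$ causes an error $O(\sqrt\varepsilon)$ in general and $O(\varepsilon)$ near separability. We need linear stability under noise that varies greatly between words. Tran et al. dispense with anchors by another route, the $\alpha$-uniqueness of Javadi and Montanari (2020), which we do not treat.

#### 1.2.4 Estimation of a single distribution

For one discrete distribution, Berend and Kontorovich (2013) characterize the $\ell_1$ error of the empirical frequencies, and Han et al. (2015) study minimax risks. Valiant and Valiant (2016) use Poisson-weighted medians to compete with an oracle that knows the probabilities but not their labels. Section 3 adopts this kind of benchmark, which goes back to Good (1953) and Robbins (1956). Their additive error decays only polylogarithmically, which is too slow for our purpose, and in our problem the design $W$ is unobserved.

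### 1.3 Our contributions

- We give an estimator with an error bound adapted to each individual $A$ (Theorem 1). It is valid for all $N\ge2$, needs no anchor words, and uses a weaker conditioning assumption than (2).
- We find the minimax rate under (1), with no logarithmic gap (Theorem 2). Under the assumptions of Tran et al., with $s$ bounded and $p\ge m$, it is $(\log p_n/m)^{1/4}+m^{-(1-q)}$.
- We prove an oracle inequality with leading constant one, against an oracle that knows $W$ and the unordered rows of $A$ (Theorem 3).
- We obtain the exact minimax risk $(B_q(W)+o(1))\,sm^{-(1-q)}$ (Theorem 4), and evaluate $B_q(W)$ for single-topic documents (Proposition 1). Under the assumptions of Tran et al., this applies to every $q>3/4$ when $N\to\infty$ and the vocabulary is large.

All proofs are in the appendices.

### 1.4 Notations

Rows and columns of a matrix $Q$ are written $Q_{j*}$ and $Q_{*k}$. The norm $\|Q\|_r$ is entrywise, $\sigma_k(Q)$ is the $k$th largest singular value, and
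$$\|Q\|_\square:=\max\{u^TQv:\|u\|_\infty,\|v\|_\infty\le1\}.$$
For vectors, $|v|:=\|v\|_1$. Inequalities between matrices are entrywise, and $\mathbb N$ includes 0. We write $\mathrm{Poi}(\lambda)$ for a vector of independent Poisson variables with means $\lambda$, and $\mathrm{poi}_\lambda$ for its mass function.

Let $h_j:=|A_{j*}|$, and define
$$\Sigma_W:=\frac{WW^T}{n},\qquad \Sigma_A:=\sum_{j:h_j>0}\frac{A_{j*}^TA_{j*}}{h_j},\qquad \Psi_m(A):=\sum_{j=1}^p\min\Big\{h_j,\sqrt{h_j/m}\Big\}.$$
Constants $C,c>0$ depend only on $K$ and on the number $\kappa$ in Assumption 1. In statements about the sparse class they may also depend on $q$ and $\gamma$. Subscripts indicate further dependence.

## 2 A procedure for estimating $A$ and its theoretical properties

### 2.1 The oracle procedure given $D_0$

The matrix $D_0$ reveals the column space of $A$. Every other topic matrix with this column space has the form $AT$, where $\mathbf 1^TT=\mathbf 1^T$ and $AT\ge0$. The next definition says that the words in a set $S$ make $A$ a stable maximizer of the determinant among these candidates. Write $\operatorname{dist}(T):=\min_\Pi\|T-\Pi\|_\infty$.

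**Definition 1 (Rigid set).** Let $\gamma\in(0,1]$ and $\eta\in[0,1]$. A set $S\subseteq[p]$ is *$(\gamma,\eta)$-rigid* if every $T\in\mathbb R^{K\times K}$ with $\mathbf 1^TT=\mathbf 1^T$ and $A_{S*}T\ge0$ satisfies
$$|\det T|+\gamma\operatorname{dist}(T)\le1+\eta .$$

Let $\mathcal X_S:=\{x:\mathbf 1^Tx=1,\ A_{S*}x\ge0\}$. In dual form, $A_{S*}$ is *sufficiently scattered* if $\|x\|_2\le1$ on $\mathcal X_S$, with equality only at the basis vectors $e_1,\dots,e_K$.

**Lemma 1 (Examples of rigid sets).**

(a) If $S$ contains an anchor word for each topic, it is $(1/18,0)$-rigid.

(b) Suppose $A_{S*}$ is sufficiently scattered. Choose $\beta\in(0,1]$ such that all vertices of $\mathcal X_S$ other than the $e_k$ have Euclidean norm at most $1-\beta$. Then $S$ is $(\beta/18,0)$-rigid.

(c) If $\epsilon\le c$ and for each $k$ some $j\in S$ has $A_{jk}\ge(1-\epsilon)h_j>0$, then $S$ is $(1/18,C\epsilon)$-rigid.

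A standard example of (b) without anchors has $K=3$ and six rows proportional to the permutations of $(3,1,0)$.

**Definition 2 (Oracle procedure).** Take any basis $Y_0\in\mathbb R^{p\times K}$ of the column space of $D_0$. Maximize $|\det T|$ subject to $Y_0T\ge0$ and $\mathbf 1^TY_0T=\mathbf 1^T$, and return $Y_0T$.

Writing $Y_0=A\Gamma$, we see that $\Gamma^{-1}$ is feasible, so a maximizer has $|\det(\Gamma T)|\ge1$. If some set is $(\gamma,0)$-rigid, the output is therefore $A$ up to a permutation.

### 2.2 Estimation procedure for $A$ given $D$

Instead of deleting rare words, we relax the constraint of each word in proportion to its own noise level.

We use the following result of Alon and Naor (2006). There are a universal $c^*>0$ and a deterministic polynomial-time algorithm which, given $Q$, finds sign vectors $u,v$ with $u^TQv\ge c^*\|Q\|_\square$.

**Definition 3 (Estimation procedure).** The inputs are $D$, $K$ and a level $\alpha\in(0,1/8]$.

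1. *(Splitting)* Form $\lfloor N/2\rfloor$ disjoint pairs of words $(x_t,y_t)$ in each document. Send each pair to fold 1 or 2 by a fair coin. Let $m_a$ be the size of fold $a$, let $\hat P_a\in\mathbb R^{p\times p}$ be the empirical law of its pairs, and let $\hat f_a:=\hat P_a\mathbf 1$.
2. *(Elimination)* Set $Q_0:=\hat P_1$. For $k=1,\dots,K$, find sign vectors with $\pi_k:=u_k^TQ_{k-1}v_k\ge c^*\|Q_{k-1}\|_\square$, and set
$$Q_k:=Q_{k-1}-\pi_k^{-1}Q_{k-1}v_ku_k^TQ_{k-1}.$$
3. *(Embedding)* Let $V:=[v_1,\dots,v_K]$, $Y:=\hat P_2V$ and $\Lambda:=2/\min_{|t|=1}|Yt|$.
4. *(Tolerances)* For each word $j$, let
$$\ell_j:=\frac1{m_2}\log\frac{20(K+1)}{\alpha(\hat f_1(j)+1/p)},\qquad \tau_j:=2\sqrt{\hat f_2(j)\ell_j}+5\ell_j .$$
5. *(Determinant maximization)* Let $\hat T$ maximize $|\det T|$ among matrices whose columns lie in
$$\mathcal T:=\{t:\ \mathbf 1^TYt=1,\ \ |t|\le\Lambda,\ \ Y_{j*}t\ge-\Lambda\tau_j\text{ for all }j\}.$$
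6. *(Output)* Return the positive part $\hat A:=(Y\hat T)_+$. Return 0 instead if a step is undefined or if $\|\hat A\|_1>2K$.

**Remark 1.** The maximum in Step 5 is attained at a $K$-tuple of vertices of $\mathcal T$, so the procedure runs in polynomial time for fixed $K$. Step 2 is Gaussian elimination with pivots chosen in the cut norm. It is inspired by the decompositions of Frieze and Kannan (1999) and by the use of this norm for sparse data in Guédon and Vershynin (2016).

### 2.3 Error bounds for $\hat A$

**Assumption 1 (Conditioning).** For a constant $\kappa\in(0,1)$, $\sigma_K(\Sigma_A)\ge\kappa$ and $\sigma_K(\Sigma_W)\ge\kappa$.

**Assumption 2 (Rigidity).** For some $\delta\in(0,1]$, the set $\{j:h_j\ge\delta\}$ is $(\gamma,\eta)$-rigid.

**Remark 2.** The matrix $\Sigma_A$ is the one used by Ke and Wang (2024b). Since $h_j\le K$, we have $\sigma_K(\Sigma_A)\ge\sigma_K(A)^2/K$. The assumptions behind (2) thus imply ours, with $\gamma=1/18$, $\eta=0$ and $\delta=16\sqrt{\log p_n/m}$.

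**Theorem 1 (Estimation error for $\hat A$).** Suppose Assumptions 1 and 2 hold, and let
$$\rho:=\sqrt{\frac{\log\{(p\wedge\delta^{-1})/\alpha\}}{m\delta}} .$$
For all $n$, $p$ and $N\ge2$, with probability at least $1-\alpha$,
$$\mathcal L(\hat A,A)\le C\Big[\Psi_m(A)+\frac{\rho+\eta}{\gamma}\Big].$$

The procedure does not use $(\delta,\gamma,\eta)$, so the bound holds for the best valid choice of them.

### 2.4 The minimax rate under $\ell_q$-sparsity

For $s\ge1$, define
$$d:=p\wedge s^{1/(1-q)},\qquad b_j:=\frac1d\min\{1,(d/j)^{1/q}\},\qquad \psi:=\sum_{j=1}^p\min\{b_j,\sqrt{b_j/m}\}.$$

**Lemma 2.** Condition (1) implies $\Psi_m(A)\le C\psi$. If $m\le d$, then $\psi\asymp1$. Otherwise, with $u:=(p/d)\wedge(m/d)^q$,
$$\psi\asymp\sqrt{\frac dm}\times\begin{cases}1,&q<1/2,\\ \log(eu),&q=1/2,\\ u^{1-1/(2q)},&q>1/2.\end{cases}$$

For $q>1/2$ this gives $\psi\le Csm^{q-1}$, and the two sides have the same order when $sm^q\le p\wedge m$.

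Let $\mathcal W$ be the set of $W$ with $\sigma_K(\Sigma_W)\ge\kappa$. Let $\mathcal A$ be the set of $A$ satisfying $\sigma_K(\Sigma_A)\ge\kappa$, Assumption 2 and (1). To make these classes rich enough, we fix $\kappa\le1/(10K)$ and $\gamma\le1/18$, and require
$$n\ge K,\qquad p\ge K+3,\qquad s\ge6,\qquad \delta\le1/32. \tag{3}$$
Let $r_\alpha$ be the infimum of those $r$ for which some estimator satisfies $\mathbb P(\mathcal L>r)\le\alpha$ throughout $\mathcal A\times\mathcal W$.

**Theorem 2 (Minimax rate).** Under (3), for all $N\ge2$, $\eta\in[0,1]$ and $\alpha\le1/8$,
$$r_\alpha\asymp1\wedge(\psi+\rho+\eta).$$
When $\eta=0$, the lower bound uses only matrices that have anchor words with $h_j\ge\delta$ and satisfy $\sigma_K(A)\ge c$ and $A^TA\ge c$.

**Corollary 1.** Under the assumptions of Tran et al. and for $p_n\ge3$, our estimator with $\alpha=p_n^{-2}$ satisfies, with probability at least $1-p_n^{-2}$,
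$$\mathcal L(\hat A,A)\le C\big[(\log p_n/m)^{1/4}+\psi\big].$$
Suppose also that $n\ge K$, $p\ge K+3$, $s\ge6$, $\log p_n\le cm$, and that the constants in their assumptions are small enough. Then no estimator improves this order at that confidence level.

To see this, take $\delta\asymp\sqrt{\log p_n/m}$ in Theorems 1 and 2. The expected corpus frequency of word $j$ lies between $\kappa h_j$ and $h_j$, so the two notions of anchor frequency agree up to constants.

**Remark 3.** For large vocabularies, the second term of (2) vanishes only if $s^{1/(1-q)}\ll\sqrt{m/\log p_n}$. In contrast, $\psi\to0$ as soon as $s^{1/(1-q)}\ll m$. For bounded $s$, the tail starts to dominate the error at $q=3/4$, rather than at $q=1/2$ as (2) suggests.

## 3 The exact minimax risk under weak sparsity

When $q>1/2$, the term $sm^{q-1}$ comes from words that occur a bounded number of times. Attaining the best constant requires learning how the rows of such words are distributed.

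### 3.1 The oracle rule given $W$

Consider a word whose row of $A$ is $\theta^T/m$. Its counts in the $n$ documents are approximately $Z\sim\mathrm{Poi}(W^T\theta/n)$. We write $\mathbb E_\theta^W$ for expectation under this Poisson law.

A *rule* is a map $\phi:\mathbb N^n\to\mathbb R_+^K$ with $\phi(0)=0$. For a measure $G$ on $\mathbb R_+^K\setminus\{0\}$, define
$$B(G,W):=\inf_\phi\int\mathbb E_\theta^W|\phi(Z)-\theta|\,G(d\theta).$$
Counts in documents with equal weights can be merged without loss, so $B$ depends on $W$ only through the empirical distribution of its columns.

Let $G_A$ put unit mass at each nonzero $\theta_j:=mA_{j*}^T$, counted with multiplicity. Set
$$\mathrm{OPT}(A,W):=B(G_A,W)/m .$$
This is the Poisson risk of the best rule chosen with knowledge of $W$ and of the unordered rows of $A$. Finally, let
$$\mathcal G_q:=\{G:\ G\{\theta_k\ge t\}\le t^{-q}\text{ for all }k\text{ and }t>0\},\qquad B_q(W):=\sup_{G\in\mathcal G_q}B(G,W).$$
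Condition (1) says precisely that $G_A/(sm^q)\in\mathcal G_q$.

### 3.2 A refined procedure given $D$

The procedure takes an integer $R\ge1$. It uses a finite set $\Theta_R\subset\mathbb R_+^K$ and small numbers $\epsilon,\xi>0$, which depend only on $(R,K,\kappa)$ and are specified in Appendices D and E. Let $\mathcal N$ be a finite $\epsilon$-net of the probability simplex in $\mathbb R^K$, and let $g_a(\theta):=|a-\theta|-|\theta|$.

**Definition 4 (Refined procedure).**

1. *(Pilot)* Cut each document into three blocks, of $N_0:=\lfloor\epsilon N\rfloor$, $N_0$ and $N-2N_0$ words. Apply Definition 3 with $\alpha=1/m$ to the first blocks, obtaining $\tilde A$ and $V$. Apply it also to the whole corpus, obtaining $\hat A$. Permute the columns of $\hat A$ to be closest to $\tilde A$.
2. *(Grouping)* Let $\bar d_i$ be the word frequencies in the second block of document $i$. Let $\hat w_i$ minimize $\|V^T(\tilde Az-\bar d_i)\|_2$ over $z\in\mathcal N$. Put $\hat W:=[\hat w_1,\dots,\hat w_n]$ and $\hat\Sigma:=\hat W\hat W^T/n$. Return 0 if $\sigma_K(\hat\Sigma)<\kappa/2$.
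3. *(Count patterns)* Define $X_j\in\mathbb N^{\mathcal N}$ by letting $X_j(z)$ count word $j$ in the third blocks of the documents with $\hat w_i=z$.
4. *(Empirical Bayes)* For $\lambda\in\mathbb R_+^{\mathcal N}$, let $J\lambda:=\hat\Sigma^{-1}\sum_z\lambda_zz$. For $1\le|x|\le R$ and $a\in\Theta_R$, Lemma D.2 provides a bounded function $\varphi_{x,a}$ such that
$$\big|\mathbb E\varphi_{x,a}(\mathrm{Poi}(\lambda))-g_a(J\lambda)\,\mathrm{poi}_\lambda(x)\big|\le\xi(1\wedge|\lambda|)\quad\text{for all }\lambda. \tag{4}$$
Let $\hat a(x)$ minimize $\sum_j\varphi_{x,a}(X_j)$ over $a\in\Theta_R$, and let $\hat a(0):=0$.
5. *(Output)* Row $j$ of $\hat A^R$ is $\hat a(X_j)^T/m$ if $|X_j|\le R$, and $\hat A_{j*}$ otherwise.

The sum minimized in Step 4 estimates the change in total loss when every word with pattern $x$ is assigned the value $a$ instead of 0.

### 3.3 Error bounds for $\hat A^R$

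**Theorem 3 (Oracle inequality).** Suppose Assumptions 1 and 2 hold, and let
$$\Omega:=\gamma^{-1}\Big(\eta+\sqrt{\log m/(m\delta)}\Big).$$
For each $R$ there is a constant $C_R$ such that, if $N\ge C_R$ and $\Psi_m(A)+\Omega\le1/C_R$, then
$$\mathbb E\,\mathcal L(\hat A^R,A)\le\mathrm{OPT}(A,W)+C\sum_{j=1}^p\min\Big\{\frac{h_j}{\sqrt R},\sqrt{\frac{h_j}m}\Big\}+C_R\,\Omega .$$

This inequality does not assume sparsity. Combined with a matching lower bound, it gives our main result.

**Theorem 4 (Exact minimax risk).** Fix $q\in(1/2,1)$. Consider any sequence of parameters satisfying (3) along which
$$N\to\infty,\qquad sm^{q-1}\to0,\qquad \frac{p}{sm^q}\to\infty,\qquad \Omega=o(sm^{q-1}).$$
Then, uniformly over $W\in\mathcal W$,
$$\inf_{\hat A}\sup_{A\in\mathcal A}\mathbb E\,\mathcal L(\hat A,A)=\big(B_q(W)+o(1)\big)\,sm^{q-1}, \tag{5}$$
where the estimators may depend on $W$. For each fixed $R$, again uniformly over $W\in\mathcal W$,
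$$\sup_{A\in\mathcal A}\mathbb E\,\mathcal L(\hat A^R,A)\le\big(B_q(W)+CR^{1/2-q}+o(1)\big)\,sm^{q-1}. \tag{6}$$
Hence $\hat A^R$ attains (5) if $R\to\infty$ slowly enough.

**Remark 4.** The estimator $\hat A^R$ uses none of $W,s,q,\delta,\eta$. In particular, not knowing $W$ costs nothing to first order, however slowly $N$ grows.

Under the anchor assumption of Tran et al., $\Omega\le Cm^{-1/4}\sqrt{\log m}$, so the condition on $\Omega$ is automatic for $q>3/4$. The matrices in our lower bound satisfy their assumptions, provided their constants are small enough and $\log p_n=o(m)$. Thus (5) is also the exact minimax risk over their class.

### 3.4 Evaluation of the constant

Let $\mu_0:=0$. For integers $x\ge1$, let $\mu_x$ be the median of the $\mathrm{Gamma}(x-q,1)$ distribution. Define
$$\mathfrak b(q):=q\,\Gamma(1-q)+2q\sum_{x\ge1}\frac{\mu_x^{\,x-q}e^{-\mu_x}}{x!}.$$
Let $\omega_k:=n^{-1}\sum_iW_{ki}$ be the share of topic $k$ in the corpus.

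**Proposition 1.** For $q\in(1/2,1)$ and $W\in\mathcal W$,
$$\mathfrak b(q)\sum_{k=1}^K\omega_k^{\,q-1}\le B_q(W)\le C .$$
The first inequality is an equality if every document has a single topic. In that case, the measure with density $qt^{-1-q}$ on each coordinate axis is least favorable. A minimax rule is $\phi_k=\mu_{X_k}/\omega_k$, where $X_k$ is the count of the word in the documents of topic $k$.

**Remark 5.** Since $\mu_x=x-q-\tfrac13+o(1)$, this rule subtracts a nearly constant amount from each positive count. This is the *absolute discounting* of Ney et al. (1994), whose behavior under Kullback–Leibler loss was analyzed by Falahatgar et al. (2017).

## 4 Conclusion and future works

We have determined the minimax rate for $\ell_q$-sparse topic matrices, and the exact minimax risk in the regime closest to Zipf's law. The error has two sources. One is the sampling noise of individual words. The other is the difficulty of locating the topics within their span, which depends on the frequency of the words that make the factorization rigid.

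Several questions remain open. We do not know the exact constant when $q\le1/2$, when $N$ is bounded, or when the second source of error dominates. We have not optimized the dependence on $K$. Finally, the constants $C_R$ are not explicit, and we have not tested the procedures on data.

## References

Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* 35.

Barbarino, G., Gillis, N. and Saha, S. (2025). Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291.

Berend, D. and Kontorovich, A. (2013). A sharp estimate of the binomial mean absolute deviation with applications. *Statist. Probab. Lett.* 83.

Berg, C. and Pedersen, H. L. (2006). The Chen–Rubin conjecture in a continuous setting. *Methods Appl. Anal.* 13.

Berg, C. and Pedersen, H. L. (2008). Convexity of the median in the gamma distribution. *Ark. Mat.* 46.

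Bing, X., Bunea, F. and Wegkamp, M. (2020). Optimal estimation of sparse topic models. *JMLR* 21(177).

Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* 99.

Falahatgar, M., Ohannessian, M., Orlitsky, A. and Pichapati, V. (2017). The power of absolute discounting: all-dimensional distribution estimation. *NeurIPS*.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* 19.

Fu, X., Huang, K. and Sidiropoulos, N. D. (2018). On identifiability of nonnegative matrix factorization. *IEEE Signal Process. Lett.* 25.

Good, I. J. (1953). The population frequencies of species and the estimation of population parameters. *Biometrika* 40.

Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields* 165.

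Han, Y., Jiao, J. and Weissman, T. (2015). Minimax estimation of discrete distributions under $\ell_1$ loss. *IEEE Trans. Inform. Theory* 61.

Hofmann, T. (1999). Probabilistic latent semantic indexing. *SIGIR*.

Huang, K., Fu, X. and Sidiropoulos, N. D. (2016). Anchor-free correlated topic modeling: identifiability and algorithm. *NeurIPS*.

Jain, A. and Orlitsky, A. (2020). Linear-sample learning of low-rank distributions. *NeurIPS*.

Javadi, H. and Montanari, A. (2020). Nonnegative matrix factorization via archetypal analysis. *JASA* 115.

Ke, Z. T. and Wang, M. (2024a). Using SVD for topic modeling. *JASA* 119.

Ke, Z. T. and Wang, J. (2024b). Entry-wise eigenvector analysis and improved rates for topic modeling on short documents. arXiv:2405.17806.

Liu, Y. and Donnat, C. (2025). Tensor topic modeling via HOSVD. arXiv:2501.00535.

Ney, H., Essen, U. and Kneser, R. (1994). On structuring probabilistic dependences in stochastic language modelling. *Computer Speech and Language* 8.

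Robbins, H. (1956). An empirical Bayes approach to statistics. *Third Berkeley Symposium*.

Tang, R., Chhor, J., Klopp, O., Tsybakov, A. B. and Zhang, A. R. (2026). Optimal estimation of discrete multiview distributions under heteroskedastic multinomial sampling. arXiv:2605.24858.

Tran, H., Liu, Y. and Donnat, C. (2026). Sparse topic modeling via spectral decomposition and thresholding. *JMLR* 27(59). arXiv:2310.06730 (2023).

Valiant, G. and Valiant, P. (2016). Instance optimal learning of discrete distributions. *STOC*.

## Appendix A. Properties of rigid sets

**Proof of Lemma 1.** Part (a) is the case $\beta=1$ of (b), because $\mathcal X_S$ is then the probability simplex.

(b) Let $T$ have columns in $\mathcal X_S$, and put $\Delta:=1-|\det T|$. By Hadamard's inequality, $\Delta\ge0$ and every column $x$ satisfies $\|x\|_2\ge1-\Delta$.

Write $x=v+(1-|v|)y$ with $v\ge0$, $|v|\le1$ and $\|y\|_2\le1-\beta$. Then $\|x\|_2\le1-\beta(1-\|v\|_2)$, so
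$$1-\|v\|_\infty\le1-\|v\|_2^2\le2\Delta/\beta .$$
Hence each column is within Euclidean distance $4\Delta/\beta$ of some $e_k$.

If these $e_k$ are distinct, then $\operatorname{dist}(T)\le4\Delta/\beta$. Otherwise, subtract one of two columns sharing an $e_k$ from the other. Hadamard's inequality gives $1-\Delta\le8\Delta/\beta$. Thus $\Delta\ge\beta/9$ and $\operatorname{dist}(T)\le2\le18\Delta/\beta$.

(c) Every $x\in\mathcal X_S$ satisfies $x_k\ge-2\epsilon|x|$ for all $k$. So $|x|\le1+4K\epsilon|x|$, which gives $|x|\le2$ when $\epsilon\le1/(8K)$. If $T$ has columns in $\mathcal X_S$, then
$$T':=(T+4\epsilon\mathbf 1\mathbf 1^T)/(1+4K\epsilon)$$
has columns in the simplex and $\|T'-T\|_\infty\le C\epsilon$. Apply the inequality of (a) to $T'$, and use that the determinant is Lipschitz on bounded sets. ∎

## Appendix B. Estimation error of $\hat A$

Write $\Psi:=\Psi_m(A)$ and $S:=\{j:h_j\ge\delta\}$. The loss of $\hat A$ never exceeds $3K$. To prove Theorem 1, we may therefore assume
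$$\Psi+(\rho+\eta)/\gamma\le c_0 \tag{7}$$
for a small constant $c_0$.

Call an event *typical* if it fails with probability at most $C(p\wedge\delta^{-1})e^{-cm\delta}$. Since $\rho\le c_0$, this probability is at most $\alpha/10$ for small $c_0$.

Let $\Sigma_a$ be the average of $w_iw_i^T$ over the pairs in fold $a$, where $i$ is the document of the pair. There are at least $m/3$ pairs in total. By Hoeffding's inequality, it is typical that $m_a\ge m/9$ and $\sigma_K(\Sigma_a)\ge\kappa/2$ for both folds. We condition on such a split. The folds are then independent, and
$$P_a:=\mathbb E\hat P_a=A\Sigma_aA^T,\qquad \kappa h_j/2\le\mathbb E\hat f_a(j)\le h_j. \tag{8}$$

**Lemma B.1.** The event $\sigma_K(A^TV)\ge c$ is typical.

*Proof.* For signs we have $uv=|u+v|-1$. With Rademacher variables $\varepsilon_t$, symmetrization and the contraction principle give
$$\mathbb E\|\hat P_1-P_1\|_\square\le\frac2{m_1}\mathbb E\max_{u,v}\sum_t\varepsilon_t\{u(x_t)+v(y_t)\}=\frac4{m_1}\sum_j\mathbb E\Big|\sum_t\varepsilon_t1\{x_t=j\}\Big|\le12\Psi .$$
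By McDiarmid's inequality, for any fixed $c_1>0$ the event $\|\hat P_1-P_1\|_\square\le c_1$ is typical once $c_0$ is small.

Let $\Phi$ have rows $A_{j*}/h_j$, with zero rows where $h_j=0$. The matrix $\Phi^TP_1\Phi=\Sigma_A\Sigma_1\Sigma_A$ has smallest singular value at least $\kappa^3/2$. Also, $\Phi$ maps Euclidean unit vectors into $[-1,1]^p$. Hence every $Q$ of rank less than $K$ satisfies
$$\|P_1-Q\|_\square\ge\sigma_1\big(\Phi^T(P_1-Q)\Phi\big)\ge\kappa^3/2 .$$
The matrix $\hat P_1-Q_{k-1}$ has rank at most $k-1$. If $c_1\le\kappa^3/4$, it follows that $\pi_k\ge c^*\kappa^3/4$ for every $k$.

Let $U:=[u_1,\dots,u_K]$. The passage from $U^TQ_{k-1}V$ to $U^TQ_kV$ is one step of Gaussian elimination with pivot $\pi_k$. Therefore
$$\det(U^T\hat P_1V)=\prod_k\pi_k\ge(c^*\kappa^3/4)^K.$$
The entries of $U^T\hat P_1V$ and $U^TP_1V$ lie in $[-1,1]$ and differ by at most $c_1$. For small $c_1$ we obtain
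$$|\det(U^TA)\det(\Sigma_1)\det(A^TV)|\ge c .$$
All three matrices have entries in $[-1,1]$, so $\sigma_K(A^TV)\ge c$. ∎

Define $\Gamma:=\Sigma_2A^TV$ and $E:=Y-A\Gamma$.

**Lemma B.2 (Row-wise error).** Under Assumptions 1, 2 and (7), there is an event $\mathcal E$ of probability at least $1-\alpha$ on which $\sigma_K(A^TV)\ge c$, $\|E\|_1\le C(\Psi+\rho)$, and, for some permutation $\Pi$,
$$|(\hat A-A\Pi)_{j*}|\le C\Big(h_j\frac{\rho+\eta}\gamma+|E_{j*}|\Big)\quad\text{for all }j. \tag{9}$$
Moreover, $\mathbb E[\,|E_{j*}|^2\,1_{\mathcal E}]\le Ch_j/m$.

Summing (9) over $j$, with $\sum_jh_j=K$, proves Theorem 1.

*Proof.* **Step 1: concentration.** We have $|S|\le K(p\wedge\delta^{-1})$. By (8) and Chernoff's bound, it is typical that $\hat f_1(j)\ge\kappa\delta/4$ for all $j\in S$. Condition on a first fold for which this and Lemma B.1 hold. Then $V$, $\Gamma$ and the $\ell_j$ are fixed, and $\Gamma$ and $\Gamma^{-1}$ have bounded entries.

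The entry $E_{jk}$ is the centered average of the $m_2$ independent variables $1\{x_t=j\}v_k(y_t)$. Their average second moment is $f_j:=\mathbb E\hat f_2(j)\le h_j$. Thus $\mathbb E E_{jk}^2\le h_j/m_2$ and $\mathbb E|E_{jk}|\le2h_j$. This gives the moment claim and $\mathbb E\|E\|_1\le C\Psi$.

By the inequalities of McDiarmid and Hoeffding, with probability at least $1-2\alpha/5$,
$$\|E\|_1\le C(\Psi+\rho),\qquad\|\mathbf 1^TE\|_\infty\le C\rho. \tag{10}$$
Next, $\sum_j2(K+1)e^{-m_2\ell_j}=\alpha/5$. So by Bernstein's inequality, with probability at least $1-\alpha/5$,
$$|E_{jk}|\vee|\hat f_2(j)-f_j|\le\sqrt{2f_j\ell_j}+\tfrac43\ell_j\quad\text{for all }j,k.$$
Let $\mathcal E$ be the intersection of all the events above. Its complement has probability at most $9\alpha/10$.

On $\mathcal E$ we have $f_j\le2\hat f_2(j)+\frac{14}3\ell_j$ and $\hat f_2(j)\le2f_j+3\ell_j$. For $j\in S$, also $\ell_j\le C\rho^2\delta\le C\rho^2h_j$. Therefore
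$$\|E_{j*}\|_\infty\le\tau_j\ \text{ for all }j,\qquad\tau_j\le C\rho h_j\ \text{ for }j\in S. \tag{11}$$

**Step 2: feasibility.** For every $t$ we have $|A\Gamma t|\ge\|V^TA\Gamma t\|_\infty\ge c|t|$. Together with (10), this gives $\Lambda\le C$.

By (10), $n_k:=\mathbf 1^TY\Gamma^{-1}e_k=1+O(\rho)$. Put $t_k:=\Gamma^{-1}e_k/n_k$, so that $Yt_k=A_{*k}/n_k+Et_k$. Then $\mathbf 1^TYt_k=1$ and $|Yt_k|\le2$, whence $|t_k|\le\Lambda$. By (11), $Y_{j*}t_k\ge-\Lambda\tau_j$. So $t_k\in\mathcal T$, and $T:=\Gamma\hat T$ satisfies
$$|\det T|\ge\prod_kn_k^{-1}\ge1-C\rho .$$

**Step 3: rigidity.** The entries of $\hat T$ and $T$ are bounded, and $AT=Y\hat T-E\hat T$. By (10) and (11),
$$\|\mathbf 1^TT-\mathbf 1^T\|_\infty\le C\rho,\qquad A_{j*}T\ge-2\Lambda\tau_j\ge-C_1\rho h_j\quad(j\in S).$$
Let $T'$ be $T+C_1\rho\mathbf 1\mathbf 1^T$ with each column rescaled to sum to one. Then $A_{S*}T'\ge0$ and $\|T'-T\|_\infty\le C\rho$. Rigidity gives
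$$\gamma\operatorname{dist}(T')\le1+\eta-|\det T'|\le\eta+C\rho .$$
Thus $\|T-\Pi\|_\infty\le C(\rho+\eta)/\gamma$ for some $\Pi$.

Finally, $Y\hat T-A\Pi=A(T-\Pi)+E\hat T$, and taking positive parts cannot increase the error. This gives (9). By (7), the resulting matrix has norm at most $2K$, so Step 6 of the procedure returns it. ∎

## Appendix C. The minimax rate

**Proof of Lemma 2.** The function $a\mapsto\min\{a,\sqrt{a/m}\}$ is increasing and subadditive, so it suffices to treat one column. By Cauchy–Schwarz, its $\lfloor d\rfloor$ largest entries contribute at most $1\wedge\sqrt{d/m}$. This is at most twice the sum of the first $\lfloor d\rfloor$ terms of $\psi$. For $d<j\le p$ we have $A_{(j)k}\le(s/j)^{1/q}=b_j$. Hence $\Psi_m(A)\le C\psi$.

Comparison with an integral gives
$$\psi\asymp\int_0^{p/d}\min\big\{y(x),\sqrt{y(x)d/m}\big\}\,dx,\qquad y(x):=1\wedge x^{-1/q}.$$
If $m\le d$, the minimum is $y(x)$ and the integral has order one. Otherwise, the square root is the smaller term exactly when $x\le(m/d)^q$. Integrating up to $u$ gives the stated orders, and the remainder is at most $C\sqrt{d/m}\,u^{1-1/(2q)}$. ∎

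The upper bound in Theorem 2 follows from Theorem 1, Lemma 2 and $\mathcal L\le3K$. We prove a separate lower bound for each of the three terms.

### C.1 A common construction

For a matrix $F$ with $K$ columns, define the $p\times K$ matrices
$$A(F):=\begin{pmatrix}\tfrac12I_K\\ \tfrac12\mathbf 1^T-\mathbf 1^TF\\ F\\ 0\end{pmatrix},\qquad A^0:=A(0).$$
Suppose $F\ge0$ and $\|F\|_1\le1/6$. Then $A(F)$ is a topic matrix within $\ell_1$ distance $1/3$ of $A^0$. It has anchors with $h_j=1/2$, and both $\sigma_K(A)$ and $\sigma_K(\Sigma_A)$ are at least $1/2$. Its row $K+1$ shows that $A^TA\ge1/9$.

*Removing the permutation.* If all candidate matrices are within $1/3$ of $A^0$, we may replace $\mathcal L$ by $\|\hat A-A\|_1$. Indeed, if $\mathcal L(\hat A,A^0)>2/3$, replacing $\hat A$ by $A^0$ gives error at most $1/3\le\mathcal L(\hat A,A)$. Otherwise, permute $\hat A$ to be closest to $A^0$. Its error is then at most 1. Every other permutation has error at least 1, since a nontrivial permutation moves $A^0$ by at least 2.

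*Weights.* Let the columns of $W^0$ cycle through $\frac12e_k+\frac1{2K}\mathbf 1$ for $k\in[K]$. Then $\sigma_K(\Sigma_{W^0})\ge1/(8K)$. For $0\le\epsilon\le1/(8K)$, let
$$T_\epsilon:=I+\tfrac\epsilon{1+\epsilon}(e_1-e_2)e_2^T,\qquad\text{so that}\qquad T_\epsilon^{-1}=I-\epsilon(e_1-e_2)e_2^T .$$
The singular values of $T_\epsilon$ lie in $[0.9,1.1]$. Hence $W^\epsilon:=T_\epsilon^{-1}W^0$, whose columns are probability vectors, belongs to $\mathcal W$. Any topic matrix with top block $T_\epsilon/2$ has $\sigma_K(A)\ge0.45$ and $\sigma_K(\Sigma_A)\ge1/5$.

### C.2 The term $\psi$

Use $W^0$, and let $\Delta_l:=\min\{b_l,\sqrt{b_l/m}\}$. For $v\in\{0,1\}^{p-K-1}$, let $F_{l1}:=c_1(b_l+v_l\Delta_l)$, with the other columns of $F$ equal to zero. We have $\sum_lb_l\le1/(1-q)$ and $b_l\le(s/l)^{1/q}$. For small $c_1$, it follows that $\|F\|_1\le1/6$ and $A(F)\in\mathcal A$.

Changing one $v_l$ alters the law of each word by a $\chi^2$-divergence of at most $(c_1+3c_1^2)/m$. For small $c_1$, neighboring corpus laws are thus within total variation distance $1/4$.

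Given an estimator, decode each $v_l$ by the nearer of the two possible entries. Let $H\in[0,1]$ be the $\Delta_l$-weighted fraction of errors. Under the uniform prior $\mathbb EH\ge3/8$, so $\mathbb P(H\ge1/8)\ge1/4>\alpha$. The loss is at least $\frac{c_1}2H\sum_l\Delta_l$. Since $\Delta_l$ is nonincreasing and $p\ge K+3$, this sum is at least $c\psi$. Hence $r_\alpha\ge c\psi$.

### C.3 The term $\rho$

We use the classical $\chi^2$ bound for a mixture of alternatives. Set
$$L:=1\vee\Big\lfloor\frac{\delta^{-q}}{32}\wedge\frac{p-K-1}2\Big\rfloor,\qquad\epsilon^2:=\frac1{(8K)^2}\wedge\frac{\log(L/(2\alpha))}{4Km\delta}.$$
Then $L\delta\le1/32$ and $\epsilon\asymp1\wedge\rho$.

Let $F$ have $2L$ rows equal to $\delta e_1^T$. The null hypothesis is $(A(F),W^0)$. For $l\in[L]$, obtain $F^l$ by replacing rows $2l-1$ and $2l$ of $F$ with $\delta(e_1-\epsilon e_2)^T$ and $\delta(e_1+\epsilon e_2)^T$. The $l$th alternative is $(A^l,W^\epsilon)$, where $A^l:=A(F^l)T_\epsilon$.

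Multiplication by $T_\epsilon$ turns the only row with a negative entry into $\delta e_1^T$. So $A^l$ is a topic matrix in which that word is an anchor for topic 1. The other topics keep their anchors, and row $K+1$ remains at least $1/3$.

Each column of $A(F)$ or $A^l$ has at most $2L+3\le s\delta^{-q}$ nonzero entries, and at most three of them exceed $\delta$. Hence (1) holds, and all these matrices lie in $\mathcal A$. They are within $4L\delta+2\epsilon(1+\delta)<1/3$ of $A^0$. Their top blocks show that $\|A^l-A(F)\|_1\ge\epsilon/2$.

Since $A^lW^\epsilon=A(F^l)W^0$, the $l$th alternative changes the probabilities of only two vocabulary words. The $\chi^2$-divergence per draw is at most $4K\delta\epsilon^2$. Different alternatives change disjoint pairs, so their centered likelihood ratios are orthogonal under the null $\mathbb P_0$. Their uniform mixture $\bar{\mathbb P}$ therefore satisfies
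$$\chi^2(\bar{\mathbb P}\,\|\,\mathbb P_0)\le L^{-1}e^{4Km\delta\epsilon^2}\le1/(2\alpha).$$
Suppose an estimator has error below $\epsilon/4$ with probability at least $1-\alpha$ under every hypothesis. Apply Cauchy–Schwarz to the event $\|\hat A-A(F)\|_1\ge\epsilon/4$. This gives $1-\alpha\le\alpha+\sqrt{1/2}$, which is false for $\alpha\le1/8$. Hence $r_\alpha\ge\epsilon/4$.

### C.4 The term $\eta$

Take $\epsilon=c\eta$. By Lemma 1(c), $A^0T_\epsilon\in\mathcal A$. The pairs $(A^0,W^0)$ and $(A^0T_\epsilon,W^\epsilon)$ generate the same law, while their topic matrices are at least $\epsilon/2$ apart. So $r_\alpha\ge\epsilon/4$. This completes the proof of Theorem 2. ∎

## Appendix D. Properties of the oracle risk

Throughout, $W\in\mathcal W$, so $\omega_k\ge\Sigma_W(k,k)\ge\kappa$. Let $X$ be a Poisson variable or a sum of independent Bernoulli variables, with mean at least $\kappa|\theta|/2$. Then
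$$\mathbb P(X\le R)\le e^R\,\mathbb Ee^{-X}\le e^{R-\kappa|\theta|/4}. \tag{12}$$

Define
$$\|G\|_*:=\int(1\wedge|\theta|)\,dG,\qquad I_R(G):=\int\min\{|\theta|R^{-1/2},|\theta|^{1/2}\}\,dG .$$
If $G\in\mathcal G_q$, then $G\{|\theta|\ge t\}\le K^{1+q}t^{-q}$. For $q\in(1/2,1)$, integration gives
$$\|G\|_*\le C,\qquad I_R(G)\le CR^{1/2-q}. \tag{13}$$

Let $\Theta_R$ be the grid of mesh $1/M$ in $[0,M]^K$, where the integer $M=M(R,K,\kappa)$ is chosen in the next proof. Define
$$\mathcal R(\phi,\theta,W):=\mathbb E_\theta^W\big[|\phi(Z)-\theta|\,1\{|Z|\le R\}\big].$$
Let $B_R(G,W)$ be the minimum of $\int\mathcal R(\phi,\theta,W)\,dG$ over rules with values in $\Theta_R$. Constants $C'_R$ depend only on $(R,K,\kappa)$, and not on the numbers $\epsilon,\xi$ chosen later.

**Lemma D.1 (Truncation and stability).**

(a) $B_R(G,W)\le B(G,W)+\|G\|_*/R$.

(b) $B(G,W)\le B_R(G,W)+CI_R(G)$.

(c) Let $\phi$ take values in $\Theta_R$. Then $\mathcal R(\phi,\theta,W)\le C'_R(1\wedge|\theta|)$. If $W'\ge0$ and $\zeta:=\|W'-W\|_1/n\le\kappa/2$, then
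$$|\mathcal R(\phi,\theta,W')-\mathcal R(\phi,\theta,W)|\le C'_R\sqrt\zeta\,(1\wedge|\theta|).$$

*Proof.* (a) Clip a rule to $[0,M]^K$ and round it to the grid. The loss is unchanged when $Z=0$. Otherwise it grows by at most $K/M+|\theta|1\{|\theta|>M\}$. By (12) and $\mathbb P(Z\ne0)\le1\wedge|\theta|$, the increase in $\mathcal R$ is at most $(1\wedge|\theta|)/R$ once $M$ is large enough.

(b) The statistic $\hat\theta:=\Sigma_W^{-1}WZ$ is unbiased, and $\mathbb E|\hat\theta-\theta|^2\le C|\theta|$. Use its positive part when $|Z|>R$. Then apply Cauchy–Schwarz with $\mathbb P(|Z|>R)\le1\wedge(|\theta|/R)$.

(c) The loss equals $|\theta|$ at $Z=0$ and never exceeds $KM+|\theta|$. With (12), this proves the first claim. The laws of $Z$ under $W$ and $W'$ are within total variation distance $\zeta|\theta|$, and (12) applies to both. The difference of the risks is thus at most
$$(KM+|\theta|)\min\{\zeta|\theta|,e^{R-\kappa|\theta|/4}\}.$$
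Bound the minimum by its first term when $|\theta|\le1$, and by the geometric mean otherwise. ∎

**Lemma D.2 (Nearly unbiased estimation).** Fix integers $b,R\ge1$ and numbers $M_1,\xi>0$. There is $M_2$ with the following property. Let $f:\mathbb R_+^b\to[-M_1,M_1]$ be $M_1$-Lipschitz, and let $x\in\mathbb N^b$ with $1\le|x|\le R$. Then some $\varphi:\mathbb N^b\to[-M_2,M_2]$ with $\varphi(0)=0$ satisfies
$$|\mathbb E\varphi(\mathrm{Poi}(\lambda))-f(\lambda)\,\mathrm{poi}_\lambda(x)|\le\xi(1\wedge|\lambda|)\quad\text{for all }\lambda\in\mathbb R_+^b .$$

*Proof.* The functions $Q(\lambda)e^{-|\lambda|/2}$, with $Q$ a polynomial, are dense in $C_0(\mathbb R_+^b)$. Indeed, suppose a finite signed measure annihilates them. All derivatives of its Laplace transform then vanish at $\frac12\mathbf 1$, so by analyticity the measure is zero. Density follows from the Hahn–Banach theorem.

By Arzelà–Ascoli, the admissible functions $f(\lambda)e^{-|\lambda|/2}$ form a totally bounded subset of $C_0(\mathbb R_+^b)$. So for each $\xi'>0$, a single finite list of polynomials contains, for every admissible $f$, some $Q$ with $|Q-f|\le\xi'e^{|\lambda|/2}$.

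Since $\mathrm{poi}_\lambda(x)\le C'_Re^{-|\lambda|/2}(1\wedge|\lambda|)$, a small $\xi'$ gives $|Q-f|\,\mathrm{poi}_\lambda(x)\le\xi(1\wedge|\lambda|)$. Finally, $Q(\lambda)\,\mathrm{poi}_\lambda(x)$ is a finite linear combination of the functions $\mathrm{poi}_\lambda(y)$ with $y\ge x$. Take $\varphi(y)$ to be the coefficients. ∎

In Definition 4, the function $g_a\circ J$ is bounded by $KM$ and is $C$-Lipschitz. The functions $\varphi_{x,a}$ are therefore bounded uniformly over all data sets.

**Proof of Proposition 1.** The upper bound $B_q(W)\le C$ follows from (13) and Lemma D.1(b,c) with $R=1$.

Consider independent labelled counts $X_k\sim\mathrm{Poi}(\omega_k\theta_k)$. Sending each occurrence of type $k$ to document $i$ with probability $W_{ki}/(n\omega_k)$ produces $Z$. By Jensen's inequality, the Bayes risk given $X$ is at most $B(G,W)$. Equality holds for single-topic documents, since $X$ is then a function of $Z$. It remains to solve the problem for labelled counts.

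Let $f(t):=\mathbb E|\mu_{\mathrm{Poi}(t)}-t|$. This function is continuous with $f(0)=0$, and we claim that it is nondecreasing.

The median $\operatorname{med}(a)$ of $\mathrm{Gamma}(a,1)$ satisfies $0<\operatorname{med}'<1$ (Berg and Pedersen, 2006) and is convex on $(0,\infty)$ (Berg and Pedersen, 2008). It tends to zero as $a\downarrow0$, so it remains convex when extended by zero to $a\le0$. Hence the numbers $\Delta_y:=1-(\mu_{y+1}-\mu_y)$ are nonnegative and nonincreasing in $y\ge0$. For $\mu_x<t<\mu_{x+1}$,
$$\begin{aligned}f'(t)&=\sum_y\mathrm{poi}_t(y)\big\{\operatorname{sgn}(t-\mu_y)+|\mu_{y+1}-t|-|\mu_y-t|\big\}\\&\ge\sum_{y\le x}\mathrm{poi}_t(y)\Delta_y-\sum_{y>x}\mathrm{poi}_t(y)\Delta_y\\&\ge\Delta_x\big\{2\,\mathbb P(\mathrm{Poi}(t)\le x)-1\big\}.\end{aligned}$$
Now $\mathbb P(\mathrm{Poi}(t)\le x)=\mathbb P(\mathrm{Gamma}(x+1,1)>t)\ge1/2$, because $t<\mu_{x+1}<\operatorname{med}(x+1)$. This proves the claim.

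By the claim, for every $G\in\mathcal G_q$ the rule $\phi_k=\mu_{X_k}/\omega_k$ has integrated risk
$$\sum_k\omega_k^{-1}\int f(\omega_k\theta_k)\,dG\le\sum_k\omega_k^{\,q-1}\int_0^\infty f(t)\,qt^{-1-q}\,dt .$$
Equality holds for the measure with density $qt^{-1-q}$ on each axis. Under that measure, a positive count $X_k=x$ identifies the axis, and the posterior of $\omega_k\theta_k$ is $\mathrm{Gamma}(x-q,1)$. The rule returns the posterior median, so it is Bayes for this measure. It is therefore minimax, and the measure is least favorable.

To evaluate the integral, expand $f$ over the values $x$ of the count. The term $x=0$ contributes $q\Gamma(1-q)$. For $x\ge1$, put $a:=x-q$. The median property and the identity $(t^ae^{-t})'=(a-t)t^{a-1}e^{-t}$ give
$$\int_0^\infty|t-\mu_x|\,t^{a-1}e^{-t}dt=\int_0^\infty\operatorname{sgn}(t-\mu_x)(t-a)\,t^{a-1}e^{-t}dt=2\mu_x^{\,a}e^{-\mu_x}.$$
Multiplying by $q/x!$ and adding all the terms yields $\mathfrak b(q)$. ∎

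## Appendix E. Estimation error of $\hat A^R$

We prove Theorem 3. The parameters are chosen in the order $R$, $\Theta_R$, $\epsilon$, $\xi$, and finally the large constant $C_R$. Write $G:=G_A$.

**Step 1: the document weights.** The first blocks contain at least $\epsilon m/2$ words, and the hypotheses imply $\delta\ge1/m$. For large $C_R$, Lemma B.2 therefore applies to both runs of Definition 3. Outside an event of probability $2/m$, both estimates have loss at most
$$C\epsilon^{-1/2}(\Psi_m(A)+\Omega)\le\epsilon,$$
and $\sigma_K(V^TA)\ge c$.

Relabel the true topics to match $\tilde A$. This depends only on the pilot and does not change $\mathrm{OPT}$. The columns of $A$ are at least $c$ apart in $\ell_1$, so for small $\epsilon$ the permuted $\hat A$ has the same labelling.

For every $z$ in the simplex,
$$\|V^T(\tilde Az-\bar d_i)-V^TA(z-w_i)\|_2\le\sqrt K\epsilon+\Delta_i,\qquad\Delta_i:=\|V^T(\bar d_i-Aw_i)\|_2 .$$
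Comparing $\hat w_i$ with the net point nearest to $w_i$ gives $|\hat w_i-w_i|\le C(\epsilon+\Delta_i)$.

Given the pilot, $\mathbb E\Delta_i\le\sqrt{K/N_0}\le\epsilon$. By McDiarmid's inequality, $n^{-1}\sum_i\Delta_i\le2\epsilon$ except with probability $e^{-c\epsilon^3m}$. We then have
$$\|\hat W-W\|_1/n\le C\epsilon, \tag{14}$$
and in particular $\sigma_K(\hat\Sigma)\ge\kappa/2$.

At most $m$ distinct words are observed, so the loss of $\hat A^R$ is always at most $C_R$. All the exceptional events therefore contribute at most $C_R/m$ to the risk.

**Step 2: words with $|X_j|>R$.** Markov's inequality gives $\mathbb P(|X_j|>R)\le1\wedge(mh_j/R)$. By Lemma B.2 and Cauchy–Schwarz, which needs no independence, these rows contribute at most
$$C\Omega+C\sum_j\sqrt{h_j/m}\,\sqrt{1\wedge(mh_j/R)}=C\Omega+CI_R(G)/m. \tag{15}$$

**Step 3: Poisson approximation.** Condition on a pilot and second blocks for which (14) holds. The words of the third blocks remain independent. With $\vartheta:=1-2N_0/N$, the mean of $X_j$ is the vector $\lambda_j$ with entries
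$$\lambda_j(z)=\frac\vartheta n\sum_{i:\hat w_i=z}w_i^T\theta_j .$$
We have $\kappa|\theta_j|/2\le|\lambda_j|\le|\theta_j|$. Also $J\lambda_j=\hat\Sigma^{-1}(\vartheta\hat WW^T/n)\theta_j$, so (14) gives
$$|J\lambda_j-\theta_j|\le C\epsilon|\theta_j|. \tag{16}$$

By Le Cam's inequality, the law of $X_j$ is within total variation distance $1\wedge mh_j^2\le\sqrt m\,h_j$ of $\mathrm{Poi}(\lambda_j)$. Changing one word of the corpus changes at most two of the $X_j$. By the Efron–Stein inequality, any functions $u_j$ bounded by $C_R$ thus satisfy
$$\mathbb E\Big|\sum_ju_j(X_j)-\sum_j\mathbb Eu_j(\mathrm{Poi}(\lambda_j))\Big|\le C_R\sqrt m. \tag{17}$$
Taking the geometric mean of the bounds $mh_j^2$ and (12), we also get
$$\sum_j|\theta_j|\,\big|\mathbb P(|X_j|\le R)-\mathbb P(|\mathrm{Poi}(\lambda_j)|\le R)\big|\le C_R\sqrt m. \tag{18}$$

**Step 4: the empirical Bayes choice.** Let $\mathcal X:=\{x\in\mathbb N^{\mathcal N}:1\le|x|\le R\}$. For $x\in\mathcal X$ and $a\in\Theta_R$, define
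$$H_0(x,a):=\sum_j\mathrm{poi}_{\lambda_j}(x)g_a(\theta_j),\quad H_1(x,a):=\sum_j1\{X_j=x\}g_a(\theta_j),\quad H_2(x,a):=\sum_j\varphi_{x,a}(X_j).$$
The loss on the rows with $|X_j|\le R$, multiplied by $m$, equals
$$\sum_j|\theta_j|1\{|X_j|\le R\}+\sum_{x\in\mathcal X}H_1(x,\hat a(x)). \tag{19}$$
Since $\hat a(x)$ minimizes $H_2(x,\cdot)$,
$$H_1(x,\hat a(x))\le\min_aH_0(x,a)+\max_a|H_1-H_0|+2\max_a|H_2-H_0| .$$
The set $\Theta_R$ is finite, so (17) gives $\mathbb E\max_a|H_1-H_0|\le C_R\sqrt m$. Since $g_a$ is 2-Lipschitz, (4), (16) and (17) give
$$\mathbb E\max_a|H_2-H_0|\le C_R\sqrt m+\xi\|G\|_*+C\epsilon\sum_j|\theta_j|\,\mathrm{poi}_{\lambda_j}(x).$$
By (12), the last term sums over $x\in\mathcal X$ to at most $C'_R\epsilon\|G\|_*$. This bound does not involve the size of the net.

Call a rule *grouped* if it takes values in $\Theta_R$ and depends on $Z$ only through its totals over the groups $\{i:\hat w_i=z\}$. Under $\mathbb E_{\theta_j}^{\vartheta W}$ these totals have law $\mathrm{Poi}(\lambda_j)$. Hence
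$$\sum_j|\theta_j|\,\mathbb P(|\mathrm{Poi}(\lambda_j)|\le R)+\sum_{x\in\mathcal X}\min_aH_0(x,a)=\min_{\phi\text{ grouped}}\int\mathcal R(\phi,\theta,\vartheta W)\,dG=:B'.$$
Using (18), we conclude that the expectation of (19) is at most
$$B'+(2|\mathcal X|\xi+C'_R\epsilon)\|G\|_*+C_R\sqrt m. \tag{20}$$

**Step 5: comparison with the oracle.** Under the design $\hat W$, the group totals are sufficient. So $B_R(G,\hat W)$ is attained by a grouped rule. Both $\hat W$ and $\vartheta W$ are within $Cn\epsilon$ of $W$ in $\ell_1$. Parts (c) and (a) of Lemma D.1 then give
$$B'\le B_R(G,\hat W)+C'_R\sqrt\epsilon\,\|G\|_*\le B(G,W)+(R^{-1}+C'_R\sqrt\epsilon)\|G\|_* .$$
Choose $\epsilon$ small enough for the preceding steps and such that $C'_R(\epsilon+\sqrt\epsilon)\le1/R$. This fixes $\mathcal X$. Then choose $\xi:=1/(2R|\mathcal X|)$. The bound (20) becomes
$$B(G,W)+3\|G\|_*/R+C_R\sqrt m .$$
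Divide by $m$ and add (15). Since $\|G\|_*/R\le I_R(G)$ and $m^{-1/2}\le\Omega$, Theorem 3 follows. ∎

## Appendix F. The exact minimax risk

We prove Theorem 4.

**Upper bound.** For $A\in\mathcal A$ we have $G_A/(sm^q)\in\mathcal G_q$, so $\mathrm{OPT}(A,W)\le B_q(W)sm^{q-1}$. By (13),
$$I_R(G_A)/m\le CR^{1/2-q}sm^{q-1},\qquad\Psi_m(A)=I_1(G_A)/m\le Csm^{q-1}\to0 .$$
Theorem 3 therefore applies eventually and gives (6). A diagonal choice of $R\to\infty$ gives the upper bound in (5).

**Lower bound.** We use the minimax Bayes method of Donoho and Johnstone (1994). All estimates below are uniform in $W\in\mathcal W$.

*Step 1: a compactly supported measure.* Fix $R$ and $\xi\in(0,1/2)$. Choose $G\in\mathcal G_q$ with $B(G,W)\ge B_q(W)-\xi$, and let $G_1$ be its restriction to $\{\xi\le|\theta|\le1/\xi\}$. The tail bound on $G$ gives $\|G-G_1\|_*\le C\xi^{1-q}$. Applying parts (b), (c) and (a) of Lemma D.1 in turn, together with (13), we obtain
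$$B(G_1,W)\ge B_q(W)-\xi-C_R\xi^{1-q}-CR^{1/2-q}. \tag{21}$$

*Step 2: the prior.* Let $L:=\lceil2K^{1+q}\xi^{-q}sm^q\rceil$. The measure $(1-\xi)sm^qG_1/L$ has mass at most $1/2$. Complete it to a probability measure $\nu$ by adding an atom at zero.

Draw $\theta_1,\dots,\theta_L$ independently from $\nu$. Let $F$ have rows $\theta_l^T/m$, and take $A=A(F)$ as in Appendix C.1. Eventually $L+K+1\le p$ and $\|F\|_1\le L/(\xi m)\le1/6$, so this is a topic matrix.

Apply the Dvoretzky–Kiefer–Wolfowitz inequality to each coordinate. With probability $1-o(1)$, for all $k$ and all $0<t\le1/\xi$,
$$2+\#\{l:\theta_{lk}\ge t\}\le(1-\xi)sm^qt^{-q}+\xi^{1+q}sm^q\le s(t/m)^{-q}.$$
At most two entries in each column of $A$ exceed $1/(\xi m)$. Thus (1) holds on this event, and $\mathbb P(A\in\mathcal A)\to1$.

By Appendix C.1 we may ignore the permutation in the loss. We may also clip the estimate $\hat\theta_l$ of each $\theta_l$ to $[0,1/\xi]^K$. Every estimator then satisfies
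$$m\sup_{A\in\mathcal A}\mathbb E\,\mathcal L(\hat A,A)\ge\sum_{l=1}^L\mathbb E|\hat\theta_l-\theta_l|-o(L), \tag{22}$$
where the expectations on the right include the prior.

*Step 3: reduction to one word.* Fix $l$ and reveal all the $\theta_{l'}$ with $l'\ne l$. Consider one draw from document $i$. Let $P$ be its law when $\theta_l=0$, and put $u:=w_i^T\theta_l/m\le1/(\xi m)$.

The true law moves mass $u$ from word $K+1$ to the word with row $\theta_l^T/m$. Compare it with a surrogate law, which outputs that word with probability $u$ and otherwise draws from $P$. Since $P(K+1)\ge1/3$, the $\chi^2$-divergence of the true law from the surrogate is at most $Cu^2$. The two corpus laws are thus within total variation distance $C_\xi m^{-1/2}$.

Under the surrogate, the counts of this word in the $n$ documents are sufficient for $\theta_l$. By Le Cam's inequality, their law is within $C_\xi/m$ of $\mathrm{Poi}(W^T\theta_l/n)$.

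In this Poisson experiment, the posterior given $Z=0$ puts mass at least $1/2$ at zero. So some Bayes rule has $\phi(0)=0$, and the Bayes risk equals $(1-\xi)sm^qB(G_1,W)/L$. Because the loss is bounded,
$$\mathbb E|\hat\theta_l-\theta_l|\ge(1-\xi)sm^qB(G_1,W)/L-C_\xi m^{-1/2}.$$
Insert this in (22) and use $L\le C_\xi sm^q$. The minimax risk is at least
$$\big\{(1-\xi)B(G_1,W)-o(1)\big\}\,sm^{q-1}.$$
In view of (21) and $B_q(W)\le C$, letting $\xi\to0$ and then $R\to\infty$ proves the lower bound in (5). ∎
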